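\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\qed{\hfill \rule{4pt}{7pt}\medskip}
\def\pf{\noindent {\it Proof.}\ }
\newcommand{\pfof}[1]{\noindent{\it Proof of #1.}\ }
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Gal}{Gal}
\begin{document}

\begin{center}
{\Large\bf Peak Patterns in Permutations: Sharp Lower Bounds\\[6pt]
for Grammars and Differential Equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}:
Fu and Li used a context-free grammar to count permutations by the consecutive patterns 132, 231, 123 and 321, and they expressed the result by parabolic cylinder functions. We determine the cost of extending this to longer patterns. Attach a small entry to each end of a permutation and count all unimodal consecutive patterns of lengths $3,\ldots,k$. We show that the joint distribution is generated by a grammar with $(k-2)^2+1$ variables. Its exponential generating function satisfies an algebraic differential equation of order $(k-2)^2$, and it equals $-\psi'/\psi$, where $\psi$ satisfies a linear equation of order $\binom{2k-4}{k-2}$. All three numbers are optimal for generic weights, and already for explicit integer weights on one pattern and its reverse. For this pair we give a determinant formula in generalized hypergeometric functions. With the same integer weights, the generating function cannot be built from solutions of linear equations of order less than $k-1$, so parabolic cylinder functions do not suffice when $k\geq4$. Finally, for infinitely many $k$ we exhibit three patterns of length $k$ such that the least order of an algebraic differential equation for the exponential generating function of their avoiders is exactly $(k-2)^2-1$.

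\section{Introduction}

In this paper, we classify the peaks of a permutation by the patterns of the entries around them, and we ask how large a grammar or a differential equation has to be in order to keep track of this information. For patterns of length three, Fu and Li \cite{FL} found a small grammar and a linear equation of order two. We extend their result to patterns of any length and prove matching lower bounds.

An occurrence of a pattern $\sigma$ in a word is a block of consecutive entries in the same relative order as $\sigma$. Let $\Pi$ be a finite set of patterns of length at least three, and give each $\sigma\in\Pi$ a complex weight $u_\sigma$. The weight $\wt$ of a word is the product of the $u_\sigma$ over all occurrences of patterns of $\Pi$. For $\pi\in\mathfrak S_n$, let $\hat\pi$ be the word $-1,\pi_1,\ldots,\pi_n,0$. Put
\[
F(t)=\sum_{n\geq0}\sum_{\pi\in\mathfrak S_n}\wt(\pi)\frac{t^n}{n!},\qquad
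Q(t)=\sum_{n\geq0}\sum_{\pi\in\mathfrak S_n}\wt(\hat\pi)\frac{t^n}{n!},\qquad
\psi(t)=\exp\Big(-\int_0^tQ(s)\,ds\Big).
\]

The distinction between peaks of pattern 132 and of pattern 231 goes back to the rising and falling maxima of Carlitz and Scoville \cite{CS}. Fu and Li treated it by the grammatical method of Chen \cite{Chen93}; see \cite{Chen26} for a survey of this method. In our notation, one of their results reads as follows.

\begin{thm}\emph{\bf(Fu--Li \cite{FL})}\label{FLthm}
Give the patterns $123,321,132,231$ the weights $w,y,xv,zu$, respectively. Let $D$ be the formal derivative of the grammar
\[
x\to xy,\quad y\to zu,\quad z\to zw,\quad w\to xv,\quad u\to xyz^{-1}v,\quad v\to x^{-1}zwu.
\]
Then $Q(t)=1+\sum_{n\geq1}D^n(w)t^n/n!$. If $xv\neq zu$, this series is a rational expression in $t$ and parabolic cylinder functions.
\end{thm}

Let $m,b\geq1$. A \emph{rising peak pattern} of \emph{depth} $m$ and \emph{width} $b$ is a permutation
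\[
1\,2\cdots m\;\tau\;(m+1),
\]
where $\tau$ is an arrangement of $m+2,\ldots,m+b+1$. Its reverse is a \emph{falling peak pattern} of the same depth and width. Thus 132 and 231 are the peak patterns with $m=b=1$. We call a pattern \emph{unimodal} if it has no valley. A unimodal pattern of length $k$ is either monotone or a peak pattern of depth at most $k-2$. The case of a single peak pattern is known.

\begin{thm}\emph{\bf(Elizalde--Noy \cite{EN03})}\label{ENthm}
If $\Pi$ consists of one peak pattern, of depth $m$, width $b$ and weight $u$, then $\omega=1/F$ satisfies
\[
\omega^{(m+1)}+(1-u)\frac{t^b}{b!}\,\omega'=0.
\]
\end{thm}

Khoroshkin and Shapiro \cite{KS} obtained linear equations for $1/F$ for certain sets of patterns that all begin with 1. Further single patterns were solved by Elizalde and Noy \cite{EN12}, and Beaton, Conway and Guttmann \cite{BCG} lowered the order of one of the resulting equations; see also the survey \cite{Eli}. These results do not cover a long peak pattern together with its reverse, which is the situation that generalizes Theorem \ref{FLthm}. We are not aware of earlier lower bounds for the number of variables in a grammar for pattern statistics.

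We use four measures of the complexity of a power series $f$.
\begin{itemize}
\item $\var(f)$ is the least number of variables of a grammar generating $f$. The rules may be arbitrary Laurent polynomials over $\C$, so the weights may be used as constants at no cost. The precise definition is in Section \ref{secgrammar}.
\item $\ord(f)$ is the least order of an algebraic differential equation for $f$ over $\C(t)$.
\item $\lin(f)$ is the least order of a homogeneous linear differential equation for $f$ over $\C(t)$.
\item $f$ is \emph{solvable in order $d$} if it lies in the last member of a chain $\C(t)=E_0\subseteq\cdots\subseteq E_r$ of differential fields of meromorphic functions on a disc, where $E_{i+1}$ is generated over $E_i$ by an algebraic element, by an antiderivative, or by a basis of solutions of a homogeneous linear equation of order at most $d$ over $E_i$.
\end{itemize}
For instance, any expression built from elementary functions and parabolic cylinder functions of constant index, by algebraic operations, composition and integration, is solvable in order two.

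Our first result gives upper bounds that hold for all weights.

\begin{thm}\label{upper}
Let $m\geq1$, and let $\Pi$ consist of peak patterns of depth at most $m$ and monotone patterns of length at most $m+2$. For all complex weights, $\psi$ is entire and
\[
\var(Q)\leq m^2+1,\qquad \ord(Q)\leq m^2,\qquad \lin(\psi)\leq\binom{2m}{m},\qquad \var(F)\leq(m+1)^2+1 .
\]
\end{thm}

Now let $\Pi_{m,b}$ be the set of all peak patterns of depth $m$ and width $b$. Let $p$ be the sum of $u_\sigma-1$ over its rising patterns, and let $q$ be the same sum over its falling patterns. Set $N=m+b$ and
\begin{equation}\label{defR}
R(\theta)=q\binom{\theta+b}{b}+(-1)^mp\binom{\theta+N}{b}.
\end{equation}
For $0\leq i,j<N$, define the generalized hypergeometric series
\begin{equation}\label{defphi}
\varphi_j(t)=\sum_{n\geq0}\frac{j!\,t^{j+nN}}{(j+nN)!}\prod_{l=0}^{n-1}R(j+lN),
\qquad M_{ij}(t)=\int_0^ts^i\varphi_j(s)\,ds.
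\end{equation}
They are entire, since $\deg R\leq b<N$. For $0\leq j<m$, let
$c_j=(-1)^{m-1-j}p/(b!\,j!\,(m-1-j)!)$.

\begin{thm}\label{formula}
For $\Pi=\Pi_{m,b}$ and all complex weights, we have $Q=-\psi'/\psi$ and $F=\tilde\psi/\psi$, where
\[
\psi=\det\big(\delta_{ij}-c_jM_{i,N-1-j}-\delta_{0j}M_{i0}\big)_{0\leq i,j<m},\qquad
\tilde\psi=\det\big(\delta_{ij}-c_jM_{i,N-1-j}\big)_{0\leq i,j<m}.
\]
\end{thm}

We call the weights on $\Pi_{m,b}$ \emph{admissible} if $R$ has degree $b$ and no integer root, and if at least one of the following holds:
\begin{enumerate}
\item[(a)] $m$ is odd and $\gcd(m,b)=1$;
\item[(b)] $b=1$ and twice the root of $R$ is not an integer.
\end{enumerate}
The main result of this paper is the following lower bound.

\begin{thm}\label{lower}
For $\Pi=\Pi_{m,b}$ with admissible weights, we have
\[
\var(Q)=m^2+1,\qquad \ord(Q)=m^2,\qquad \lin(\psi)=\binom{2m}{m},\qquad \ord(F)=(m+1)^2-1.
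\]
Moreover, $Q$ and $F$ are solvable in order $m+b$, and neither is solvable in order $m+b-1$.
\end{thm}

By Theorem \ref{ENthm}, a single peak pattern has $\ord(F)\leq m+1$. So the quadratic growth comes from counting rising and falling patterns together. Some restriction on the weights is necessary, as we show in Section \ref{secspec}. For $\var(F)$ with admissible weights, our results give only the range from $(m+1)^2-1$ to $(m+1)^2+1$.

The four patterns in Theorem \ref{FLthm} are the unimodal patterns of length three. Hence the next corollary describes how far that theorem extends.

\begin{cor}\label{unimodal}
Let $k\geq3$, and let $\Pi$ be the set of unimodal patterns of lengths $3,\ldots,k$. For all weights,
\[
\var(Q)\leq(k-2)^2+1,\qquad \ord(Q)\leq(k-2)^2,\qquad \lin(\psi)\leq\binom{2k-4}{k-2}.
\]
All three are equalities in each of the following cases:
\begin{enumerate}
\item[\rm(i)] the weights are algebraically independent over $\mathbb Q$;
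\item[\rm(ii)] the pattern $12\cdots(k-2)\,k\,(k-1)$ has weight $2$, its reverse has weight $2k-1$, and all other weights are $1$.
\end{enumerate}
In case {\rm(ii)}, neither $Q$ nor $F$ is solvable in order $k-2$. In particular, for $k\geq4$ they have no expression of the above kind in parabolic cylinder functions.
\end{cor}

The quadratic lower bound also occurs in plain pattern avoidance.

\begin{cor}\label{avoid}
Let $m\geq3$ be odd and suppose that $8m^2+1$ is not a square; this holds whenever $m\equiv3\pmod{10}$. Let $F$ be the exponential generating function of the permutations avoiding the three consecutive patterns
\[
1\cdots m\,(m+2)(m+3)(m+1),\quad 1\cdots m\,(m+3)(m+2)(m+1),\quad (m+1)(m+2)(m+3)\,m\cdots1 .
\]
Then $\ord(F)=(m+1)^2-1$.
\end{cor}

For example, the series for permutations avoiding $123564$, $123654$ and $456321$ satisfies an algebraic differential equation of order $15$ and none of smaller order.

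Section \ref{secgrammar} constructs the grammar and proves Theorem \ref{upper}. Section \ref{sechyper} derives Theorem \ref{formula} from an integral equation. In Section \ref{seclower} we let a differential Galois group act on the determinants and prove Theorem \ref{lower}. The corollaries and some examples are in Section \ref{secspec}.

\section{A grammar for peak patterns}\label{secgrammar}

A grammar on a finite set $V$ of variables assigns to each variable a Laurent polynomial in $V$ with complex coefficients. Its formal derivative $D$ is the derivation extending this assignment. A Laurent polynomial is \emph{defined} at a point $\xi\in\C^V$ if no variable vanishing at $\xi$ occurs in it with a negative exponent. We say that the grammar \emph{generates} $f$ if
\begin{equation}\label{gen}
f(t)=\sum_{n\geq0}D^n(h)(\xi)\frac{t^n}{n!}
\end{equation}
for a Laurent polynomial $h$ and a point $\xi$ at which $h$ and all the rules are defined.

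For a field $E$, write $E\langle f\rangle=E(f,f',f'',\ldots)$. Recall that for $E=\C$ or $\C(t)$, the transcendence degree of $E\langle f\rangle$ over $E$ is the least order of an algebraic differential equation for $f$ over $E$. The following standard observation (compare \cite{BR}) connects grammars with transcendence degrees.

\begin{lem}\label{trdeg}
The transcendence degree of $\C\langle f\rangle$ over $\C$ is at most $\var(f)$.
\end{lem}

\pf
The ring of Laurent polynomials defined at $\xi$ is stable under $D$. By the Leibniz rule, the right side of \eqref{gen}, as a function of $h$, is a ring homomorphism to $\C[[t]]$ that carries $D$ to $d/dt$. Its image contains $f$ and all derivatives of $f$, and has transcendence degree at most $|V|$.
\qed

To construct the grammar, we split a permutation at its smallest entry, as in the increasing tree method of \cite{EN03}. The additional idea is to attach monotone runs at both ends. For $i,j\geq0$ and $\pi\in\mathfrak S_n$, let
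\[
\pi^{(i,j)}=\ell_1\cdots\ell_i\,\pi_1\cdots\pi_n\,r_j\cdots r_1,
\qquad \ell_1<\cdots<\ell_i<r_1<\cdots<r_j<1,
\]
and let
\[
W_{ij}(t)=\sum_{n\geq0}\sum_{\pi\in\mathfrak S_n}\wt(\pi^{(i,j)})\frac{t^n}{n!}.
\]
Then $F=W_{00}$ and $Q=W_{11}$. Let $u_+$ and $u_-$ be the products of the weights of the increasing and of the decreasing patterns in $\Pi$, respectively.

\begin{thm}\label{grammar}
Let $\Pi$ be as in Theorem \ref{upper}. There are polynomials $A_i,B_j,C_{ij}$ such that the grammar
\begin{equation}\label{G}
s\to1,\qquad x_{ij}\to\big(x_{i1}+A_i(s)\big)\big(x_{1j}+B_j(s)\big)+x_{i+1,j}+x_{i,j+1}+C_{ij}(s)\quad(0\leq i,j\leq m)
\end{equation}
generates $W_{ij}$ from $h=x_{ij}$ at the point $s=0$, $x_{ij}=W_{ij}(0)$. Here $x_{m+1,j}$ stands for $u_+x_{mj}$, and $x_{i,m+1}$ stands for $u_-x_{im}$.
\end{thm}

\pf
Let $k\geq3$ bound the lengths of the patterns in $\Pi$. If $\pi$ has length at least $k$, no occurrence in $\pi^{(i,j)}$ contains both an $\ell$ and an $r$. In that case the weight does not depend on how the $\ell$'s compare with the $r$'s. Let $n>k$, and write $\pi\in\mathfrak S_n$ as $\alpha1\beta$. We identify $\alpha$ and $\beta$ with their standardizations when computing weights.

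\noindent{\bf Case 1.} Both $\alpha$ and $\beta$ are nonempty. Suppose that an occurrence contains the entry 1 in its interior. Then 1 is a valley of this occurrence. Monotone patterns have no valleys, and every valley of a peak pattern is larger than both end entries. So the occurrence would start at an $\ell$ and end at an $r$, which is impossible. Hence
\[
\wt(\pi^{(i,j)})=\wt(\ell_1\cdots\ell_i\,\alpha\,1)\,\wt(1\,\beta\,r_j\cdots r_1).
\]
The first factor equals $\wt(\alpha^{(i,1)})$ when $|\alpha|\geq k$. Its exponential generating function over nonempty $\alpha$ is therefore $W_{i1}+A_i$ for a polynomial $A_i$. In the same way, the second factor gives $W_{1j}+B_j$.

\noindent{\bf Case 2.} The word $\alpha$ is empty. The entry 1 extends the left run, and the weight is $\wt(\beta^{(i+1,j)})$.

\noindent{\bf Case 3.} The word $\beta$ is empty. The weight is $\wt(\alpha^{(i,j+1)})$.

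The values $n\leq k$ affect only finitely many coefficients. Thus, for some polynomials $C_{ij}$,
\begin{equation}\label{ric}
W_{ij}'=(W_{i1}+A_i)(W_{1j}+B_j)+W_{i+1,j}+W_{i,j+1}+C_{ij}.
\end{equation}

It remains to close the system. Let $|\pi|\geq k$. The word $\pi^{(m+1,j)}$ arises from $\pi^{(m,j)}$ by placing a new smallest entry in front, and the new occurrences are those starting there. An initial block of length at most $m+2$ is increasing. A longer initial block, of length at most $k$, has a pattern beginning with $1,2,\ldots,m+1$, and no pattern of $\Pi$ of that length begins in this way. So there is exactly one new occurrence of each increasing pattern of $\Pi$, and there are no others. Hence $W_{m+1,j}-u_+W_{mj}$ is a polynomial. By symmetry, so is $W_{i,m+1}-u_-W_{im}$.

After absorbing these polynomials into the $C_{ij}$, the system \eqref{ric} for $0\leq i,j\leq m$ is the system satisfied by the series that \eqref{G} generates. A power series solution is determined by its initial values, so the theorem follows.
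\qed

\pfof{Theorem \ref{upper}}
The grammar \eqref{G} has $(m+1)^2+1$ variables and generates $F$. The rules for $s$ and for the $x_{ij}$ with $i,j\geq1$ involve only these $m^2+1$ variables, and they generate $Q$. Also, the $W_{ij}$ with $1\leq i,j\leq m$ generate a differential field over $\C(t)$, so $\ord(Q)\leq m^2$.

The matrix $W=(W_{ij})_{1\leq i,j\leq m}$ satisfies a matrix Riccati equation
\[
W'=WJW+\mathcal AW+W\mathcal B+\mathcal C,
\]
where $\mathcal A,\mathcal B,\mathcal C$ are polynomial matrices and $J$ has a 1 in position $(1,1)$ and zeros elsewhere. We use the classical linearization \cite{Reid}. Define entire matrix functions by
\[
X_1'=-\mathcal BX_1-JX_2,\qquad X_2'=\mathcal CX_1+\mathcal AX_2,\qquad X_1(0)=I,\quad X_2(0)=W(0).
\]
Then $W=X_2X_1^{-1}$ and $(\log\det X_1)'=-\tr\mathcal B-W_{11}$. Therefore
\[
\psi=\exp\Big(\int_0^t\tr\mathcal B\Big)\det X_1,
\]
which is entire. Stack $X_1$ on $X_2$, and multiply the $\binom{2m}{m}$ maximal minors by the same exponential. The resulting functions span a vector space over $\C(t)$ that contains $\psi$ and is closed under differentiation. Hence $\lin(\psi)\leq\binom{2m}{m}$.
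\qed

\section{Connection to the generalized hypergeometric functions}\label{sechyper}

From now until Section \ref{secspec}, let $\Pi=\Pi_{m,b}$. We combine the cluster method of Goulden and Jackson \cite{GJ} with integral operators, which were applied to consecutive patterns by Ehrenborg, Kitaev and Perry \cite{EKP}. Our kernel is semi-separable, and its reduction to a finite determinant follows the usual procedure for such kernels \cite[Chapter IX]{GGK}.

\begin{lem}\label{overlap}
Two different occurrences of patterns from $\Pi_{m,b}$ share at most one entry.
\end{lem}

\pf
Suppose that a suffix of $\sigma$ and a prefix of $\sigma'$, both of length $\ell$ with $2\leq\ell\leq N$, have the same pattern. If $\ell\leq b+1$, the prefix begins with its minimum and the suffix ends with its minimum, which is a contradiction.

Otherwise $\ell=a+b+1$ with $1\leq a<m$. Prefixes and suffixes of this length begin with their minimum in a rising pattern, and end with it in a falling pattern. So $\sigma$ and $\sigma'$ are of the same kind, and by symmetry we may assume that both are rising. The entry of rank $a+1$ is then in position $\ell$ of the suffix, but in position $a+1<\ell$ of the prefix. This is again a contradiction.
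\qed

\pfof{Theorem \ref{formula}}
It suffices to prove the identities for small $t>0$, where all the series below converge absolutely. Represent entries by points of $[0,t]$, with a larger coordinate meaning a smaller entry. Each permutation of length $n$ then occupies a part of $[0,t]^n$ of volume $t^n/n!$.

Write $u_\sigma=1+(u_\sigma-1)$, and expand the weight of a word as a sum over sets of marked occurrences. By Lemma \ref{overlap}, such a set amounts to a decomposition of the word into a chain of links. Successive links share one entry, and each link is either a marked occurrence or a pair of adjacent entries.

Consider a link with first entry at $s'$ and last entry at $s$, and integrate over its interior entries. A rising pattern requires $s\leq s'$. It has $m-1$ interior entries in $[s,s']$ and $b$ interior entries in $[0,s]$, each group in a prescribed order. Falling patterns are symmetric. Thus the total weight $K(s,s')$ of the link is $K_0(s,s')$ for $s\leq s'$ and $K_1(s,s')$ for $s>s'$, where
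\begin{equation}\label{kernel}
K_0(s,s')=1+p\,\frac{s^b(s'-s)^{m-1}}{b!\,(m-1)!},\qquad
K_1(s,s')=1+q\,\frac{(s')^b(s-s')^{m-1}}{b!\,(m-1)!}.
\end{equation}
Let $(\mathcal Kf)(s)=\int_0^tK(s,s')f(s')\,ds'$. Summing over the number of links gives
\begin{align}
F(t)&=1+\int_0^tf_1(s)\,ds,& f_1&=1+\mathcal Kf_1,\label{intF}\\
Q(t)&=f_2(t),& f_2&=K_0(\cdot,t)+\mathcal Kf_2.\label{intQ}
\end{align}
In \eqref{intQ}, both added entries of $\hat\pi$ are placed at $t$. They are compared only when a single link covers the whole word. Since the first is the smaller, such links contribute $K_0(t,t)$, as in \eqref{intQ}.

We have
\[
K_0(s,s')=\sum_{j=0}^{m-1}a_j(s)(s')^j,\qquad a_j(s)=c_js^{N-1-j}+\delta_{0j}.
\]
Consequently,
\begin{equation}\label{split}
\mathcal Kf=\mathcal Vf+\sum_{j=0}^{m-1}a_j\int_0^ts^jf(s)\,ds,\qquad
(\mathcal Vf)(s)=\int_0^s(K_1-K_0)(s,s')f(s')\,ds'.
\end{equation}
The Volterra operator $\mathcal V$ does not depend on $t$. Write $(a)_n=a(a+1)\cdots(a+n-1)$. For $\theta\geq0$, the beta integral yields
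\begin{equation}\label{Vmon}
\mathcal Vs^\theta=\frac{s^{\theta+N}}{b!}\left(\frac{q}{(\theta+b+1)_m}+\frac{(-1)^mp}{(\theta+1)_m}\right)
=\frac{R(\theta)}{(\theta+1)_N}\,s^{\theta+N}.
\end{equation}
Hence $\varphi_j=(1-\mathcal V)^{-1}s^j$. For $0\leq i,j<m$, put
\[
h_j=(1-\mathcal V)^{-1}a_j=c_j\varphi_{N-1-j}+\delta_{0j}\varphi_0,\qquad H_{ij}(t)=\int_0^ts^ih_j(s)\,ds .
\]

By \eqref{intQ} and \eqref{split}, $f_2=\sum_j\gamma_jh_j$, where $\gamma_i=t^i+\int_0^ts^if_2(s)\,ds$. Thus $(I-H)\gamma=(t^i)_i$. Since $H'_{ij}=t^ih_j(t)$, we get
\[
Q(t)=\sum_j\gamma_jh_j(t)=\tr\big((I-H)^{-1}H'\big)=-\big(\log\det(I-H)\big)'.
\]
As $H(0)=0$, this shows that $\psi=\det(I-H)$, which is the first determinant in the theorem.

Similarly, $f_1=\varphi_0+\sum_j\eta_jh_j$, where $\eta_i=\int_0^ts^if_1(s)\,ds$. Thus $(I-H)\eta=(M_{i0})_i$ and $F=1+\eta_0$. By Cramer's rule, $\psi F$ is the determinant obtained from $I-H$ by adding $(M_{i0})_i$ to column 0. This determinant is $\tilde\psi$.
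\qed

\section{Lower bounds}\label{seclower}

Throughout this section the weights are admissible. We use the Galois correspondence for Picard--Vessiot extensions, and the fact that the transcendence degree of such an extension is the dimension of its Galois group; see \cite[Chapter 1]{PS}.

By \eqref{defphi}, the functions $\varphi_0,\ldots,\varphi_{N-1}$ form a basis of solutions of
\begin{equation}\label{ode}
\varphi^{(N)}=R\Big(t\frac{d}{dt}\Big)\varphi .
\end{equation}
Let $G\subseteq\GL_N(\C)$ be the Galois group of \eqref{ode} over $\C(t)$, written in this basis. We need the following part of Katz's classification. The condition on the parameters makes the operator irreducible, and the coprimality excludes the Kummer induced case.

\begin{thm}\emph{\bf(Katz \cite[Chapter 3, Theorem 3.6]{Katz})}\label{Katzthm}
Let $N>b\geq1$ be coprime, let $\lambda\neq0$, and suppose that $\alpha_i-\beta_j\notin\mathbb Z$ for all $i,j$. Let $\Gamma$ be the identity component of the Galois group over $\C(z)$ of
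\[
\lambda\prod_{i=1}^N\Big(z\frac d{dz}-\alpha_i\Big)-z\prod_{j=1}^b\Big(z\frac d{dz}-\beta_j\Big),
\]
and let $\Gamma'$ be its derived group. Then $\Gamma\subseteq\C^*\Gamma'$. If $N-b$ is odd, then $\Gamma'=\SL_N$. If $b=1$ and $N$ is odd, then $\Gamma'$ is $\SL_N$ or ${\rm SO}_N$, or else $N=7$ and $\Gamma'$ is the subgroup $G_2$ of ${\rm SO}_7$.
\end{thm}

\begin{lem}\label{SL}
The group $G$ contains $\SL_N$.
\end{lem}

\pf
Write $\theta=t\,d/dt$. Multiplying \eqref{ode} by $t^N$ gives
\begin{equation}\label{theta}
\theta(\theta-1)\cdots(\theta-N+1)\varphi=t^NR(\theta)\varphi .
\end{equation}
In the variable $z=t^N$, this has the form in Theorem \ref{Katzthm}, with $\alpha_i=(i-1)/N$ and with $N\beta_j$ running over the roots of $R$. The hypotheses of that theorem hold by admissibility. Since $\C(t)$ is a finite extension of $\C(z)$, the identity component of $G$ is $\Gamma$. This settles the case of odd $m=N-b$.

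Let $m$ be even. Then $b=1$ and $N\geq3$ is odd. The solutions of \eqref{ode} are entire, and an algebraic function that is meromorphic on $\C$ is rational. Hence $G$ is connected. The equation has no term in $\varphi^{(N-1)}$, so its Wronskian is constant and $G\subseteq\SL_N$. It follows that $G=\Gamma'$.

If $G\neq\SL_N$, then $G$ preserves a nondegenerate bilinear form, so the differential module of \eqref{theta} is isomorphic to its dual. Consider its formal decomposition at infinity \cite[Chapter 3]{PS}. The indicial polynomial there is $R$. So the regular singular part has rank one, and its exponent modulo $\mathbb Z$ is the root $r$ of $R$. For the dual module this exponent is $-r$. Thus $2r\in\mathbb Z$, contrary to condition (b).
\qed

We next describe the action of $G$ on the determinants of Theorem \ref{formula}. By \eqref{defR}, we have $R(-1)=0$ if $p=0$, $R(-m-1)=0$ if $q=0$, and $R(-b)=0$ if $b>m$. So admissibility implies $pq\neq0$ and $b\leq m$. Let $\varepsilon_0,\ldots,\varepsilon_{N-1}$ be the standard basis of $\C^N$, and put
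\[
\tilde v_j=c_j\varepsilon_{N-1-j},\qquad v_j=\tilde v_j+\delta_{0j}\varepsilon_0\qquad(0\leq j<m).
\]
The $m+1$ vectors $\tilde v_0,v_0,v_1,\ldots,v_{m-1}$ are linearly independent, since $c_j\neq0$ and $N-1-j\geq1$. Let $B=\{0,\ldots,b-1\}$, and let $\mathcal S$ be the family of sets $S$ with $B\subseteq S\subseteq\{0,\ldots,m-1\}$. Write $v_S=\bigwedge_{j\in S}v_j$ and $\tilde v_S=\bigwedge_{j\in S}\tilde v_j$, with the indices in increasing order.

\begin{lem}\label{module}
The field $L=\C(t)(M_{ij}:0\leq i,j<N)$ is a Picard--Vessiot extension of $\C(t)$ with Galois group $G$. Moreover:
\begin{enumerate}
\item[\rm(i)] There is an injective $G$-equivariant $\C$-linear map
\[
\bigoplus_{S\in\mathcal S}\Lambda^{|S|}\C^N\longrightarrow L
\]
that sends $(v_S)_S$ to $\psi$ and $(\tilde v_S)_S$ to $\tilde\psi$.
\item[\rm(ii)] An element $g\in G$ fixes $F$ if and only if $g\psi=\chi\psi$ and $g\tilde\psi=\chi\tilde\psi$ for one and the same $\chi\in\C^*$.
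\end{enumerate}
\end{lem}

\pf
Write
\[
K_1-1=\sum_{i=0}^{N-1}e_is^{N-1-i}(s')^i,\qquad K_1-K_0=\sum_{i=0}^{N-1}d_is^{N-1-i}(s')^i .
\]
By \eqref{kernel}, $e_i\neq0$ exactly when $i\geq b$, and $d_i=e_i-c_i$ for $i<m$. By \eqref{Vmon},
\[
\sum_{i=0}^{N-1}\frac{d_i}{\theta+i+1}=\frac{R(\theta)}{(\theta+1)_N}.
\]
As $R$ has no integer root, every $d_i$ is nonzero. Define the $N\times N$ matrix $\Phi$ by
\[
\Phi_{ij}=M_{ij}+\delta_{i+j,N-1}/d_i .
\]
The definition of $M_{ij}$ and the relation $\varphi_j=s^j+\mathcal V\varphi_j$ give
\begin{equation}\label{system}
\Phi_{ij}'=t^i\varphi_j,\qquad \varphi_j=\sum_{l=0}^{N-1}d_l\,t^{N-1-l}\Phi_{lj}.
\end{equation}
Since $\Phi(0)$ is invertible, $\Phi$ is a fundamental matrix of a linear system over $\C(t)$, and $L$ is its Picard--Vessiot field. By \eqref{system}, an automorphism sending $\Phi$ to $\Phi g$ sends the row $(\varphi_j)$ to $(\varphi_j)g$. Every element of $G$ extends to $L$, so the Galois group of $L$ is $G$.

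Let $Y$ consist of the first $m$ rows of $\Phi$. We claim that the entries of $Y$ are algebraically independent over $\C(t)$. A polynomial over $\C(t)$ vanishing at $Y$ also vanishes at $Yg$ for all $g\in\SL_N(\C)$, by Lemma \ref{SL}. By Zariski density, it vanishes at $Yg$ for all $g\in\SL_N(L)$. As $m<N$, these matrices $Yg$ are all the $m\times N$ matrices of rank $m$ over $L$. So the polynomial is zero, and the claim follows.

For $i<m$, put $z_i=1+c_i/d_i=e_i/d_i$, and note that $\Phi_{i0}=M_{i0}$. Theorem \ref{formula} becomes
\begin{equation}\label{dets}
\psi=\det\big(z_i\delta_{ij}-(Yv_j)_i\big),\qquad
\tilde\psi=\det\big(z_i\delta_{ij}-(Y\tilde v_j)_i\big).
\end{equation}
For $S\in\mathcal S$, let $Y_S\colon\Lambda^{|S|}\C^N\to L$ be the linear map sending $w_1\wedge\cdots\wedge w_{|S|}$ to the minor of $(Yw_1,\ldots,Yw_{|S|})$ in the rows $S$. It is $G$-equivariant. Since $z_i=0$ exactly when $i\in B$, the expansion of \eqref{dets} in principal minors reads
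\[
\psi=\sum_{S\in\mathcal S}\kappa_SY_S(v_S),\qquad
\tilde\psi=\sum_{S\in\mathcal S}\kappa_SY_S(\tilde v_S),\qquad
\kappa_S=(-1)^{|S|}\prod_{i<m,\ i\notin S}z_i\neq0 .
\]
By the claim, the minors of $Y$ are linearly independent. Hence the map $(w_S)\mapsto\sum_S\kappa_SY_S(w_S)$ is injective, which proves (i).

The group $G$ acts on the polynomial ring $\C[Y]$ by linear substitutions. In each determinant of \eqref{dets}, the $m^2$ entries form part of an affine coordinate system of this ring. Since the generic determinant is irreducible, so are $\psi$ and $\tilde\psi$. They are not proportional, because $F$ is not constant. If $g$ fixes $F$, then $\psi\cdot g\tilde\psi=\tilde\psi\cdot g\psi$, so $\psi$ divides $g\psi$. Comparing degrees gives $g\psi=\chi\psi$ with $\chi\in\C^*$, and then $g\tilde\psi=\chi\tilde\psi$. The converse is clear. This proves (ii).
\qed

\pfof{Theorem \ref{lower}}
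We treat the assertions in five steps.

\noindent{\bf Step 1: the value of $\lin(\psi)$.}
A linear equation over $\C(t)$ satisfied by $\psi$ is satisfied by every $g\psi$. So its order is at least the dimension of the span of the orbit of $\psi$. The $\SL_N$-modules $\Lambda^j\C^N$ with $1\leq j<N$ are irreducible and pairwise nonisomorphic. By the density theorem, the group algebra of $\SL_N$ maps onto $\prod_j{\rm End}(\Lambda^j\C^N)$. For each $j$, the vectors $v_S$ with $|S|=j$ are linearly independent. Therefore the orbit of $(v_S)_S$ spans the whole direct sum in Lemma \ref{module}(i). The dimension of this sum is
\[
\sum_{j=b}^m\binom{m-b}{m-j}\binom{m+b}{j}=\binom{2m}{m}.
\]
With Theorem \ref{upper}, this gives $\lin(\psi)=\binom{2m}m$.

\noindent{\bf Step 2: the value of $\ord(Q)$.}
For $f\in L$, the Galois correspondence shows that $\ord(f)$ is the codimension in $G$ of the stabilizer of $f$. An element $g$ fixes $Q=-\psi'/\psi$ if and only if $g\psi=\chi\psi$ for a constant $\chi$. By Lemma \ref{module}(i), this means that $gv_S=\chi v_S$ for all $S\in\mathcal S$. Let $U$ be the span of $v_0,\ldots,v_{b-1}$. Taking $S=B$, and then $S=B\cup\{l\}$, we obtain
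\begin{equation}\label{stabQ}
gU=U,\qquad \chi=\det(g|_U),\qquad gv_l\equiv v_l\pmod U\quad(b\leq l<m).
\end{equation}
Conversely, \eqref{stabQ} implies $gv_S=\chi v_S$ for all $S\in\mathcal S$.

So the stabilizer of $Q$ is that of a configuration made of a $b$-dimensional subspace $U$ and a list of $m-b$ independent vectors in the $m$-dimensional space $\C^N/U$. These configurations form a variety of dimension
\[
bm+(m-b)m=m^2,
\]
on which $\GL_N$ acts transitively. By rescaling $v_0$, we see that the stabilizer in $\GL_N$ contains elements of every nonzero determinant. Hence $\SL_N$ acts transitively, and so does $G$. Thus $\ord(Q)=m^2$.

\noindent{\bf Step 3: the value of $\ord(F)$.}
Let $U'$ be the span of $v_1,\ldots,v_{b-1}$, and let $\tilde U=U'+\C\tilde v_0$, so that $U\cap\tilde U=U'$. By Lemma \ref{module}, $g$ fixes $F$ if and only if \eqref{stabQ} holds for both $U$ and $\tilde U$, with the same $\chi$. This is equivalent to $gU'=U'$ together with
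\[
gv_0\equiv\lambda v_0,\qquad g\tilde v_0\equiv\lambda\tilde v_0,\qquad gv_l\equiv v_l\quad(b\leq l<m)\pmod{U'}
\]
for some $\lambda\in\C^*$. The configuration now consists of a $(b-1)$-dimensional subspace $U'$ and $m-b+2$ independent vectors in the $(m+1)$-dimensional space $\C^N/U'$, the first two being given up to a common scalar. These configurations form a variety of dimension
\[
(b-1)(m+1)+(m-b+2)(m+1)-1=(m+1)^2-1.
\]
Again $\GL_N$ is transitive. Rescaling $v_0$ and $\tilde v_0$ together shows that $\SL_N$ is transitive as well. Thus $\ord(F)=(m+1)^2-1$.

\noindent{\bf Step 4: solvability.}
By Theorem \ref{formula} and \eqref{ode}, both $Q$ and $F$ are solvable in order $N$. For the lower bound we use a standard argument, which goes back to Singer \cite{Singer}. Let $E_0\subseteq\cdots\subseteq E_r$ be a chain as in the definition, with $d=N-1$. Put $G_i=\Gal(LE_i/E_i)$, viewed as a closed subgroup of $G$. We show by induction that $G_i\supseteq\SL_N$.

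If $E_{i+1}/E_i$ is algebraic, then $G_{i+1}$ has finite index in $G_i$, so it contains the connected group $\SL_N$. Otherwise $E_{i+1}/E_i$ is a Picard--Vessiot extension whose group has dimension at most $(N-1)^2$. Then $\Gal(LE_{i+1}/E_{i+1})$ is normal in $\Gal(LE_{i+1}/E_i)$, of codimension at most $(N-1)^2$. Restricting to $LE_i$, we find that $G_{i+1}$ is normal in $G_i$, of codimension at most $(N-1)^2<N^2-1$. So $G_{i+1}\cap\SL_N$ is a normal subgroup of $\SL_N$ of positive dimension, and it must be all of $\SL_N$.

If $Q$ or $F$ belonged to $E_r$, it would be fixed by $\SL_N$. This contradicts Steps 2 and 3.

\noindent{\bf Step 5: the value of $\var(Q)$.}
By Theorem \ref{upper}, we have $\sum_iP_i(t)\psi^{(i)}/\psi=0$ for some polynomials $P_i$, not all zero. Each $\psi^{(i)}/\psi$ lies in $\C\langle Q\rangle$. Suppose that $t$ is transcendental over $\C\langle Q\rangle$. Extracting the coefficient of a suitable power of $t$ then gives a nontrivial linear equation for $\psi$ with constant coefficients. So $\psi$ is an exponential polynomial, and $Q$ is solvable in order one. This contradicts Step 4.

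Therefore $t$ is algebraic over $\C\langle Q\rangle$. By Step 2, the transcendence degree of $\C\langle Q\rangle$ over $\C$ is $m^2+1$. Lemma \ref{trdeg} and Theorem \ref{upper} now give $\var(Q)=m^2+1$.
\qed

\section{Specializations}\label{secspec}

We first deduce the two corollaries.

\medskip
\pfof{Corollary \ref{unimodal}}
Put $m=k-2$. The inequalities follow from Theorem \ref{upper}. In case (ii), only the two patterns of $\Pi_{m,1}$ have weights different from 1, and $p=1$, $q=2m+2$. The polynomial $R$ has degree one, and its root is
\[
-1-\frac{mp}{p+(-1)^mq}.
\]
The fraction is nonzero and has absolute value at most $m/(2m+1)<1/2$. So the weights are admissible, and Theorem \ref{lower} gives all the assertions for case (ii).

In particular, by Steps 1, 2 and 5, the following hold in case (ii):
\begin{itemize}
\item the series $t^a\psi^{(i)}$, with $a\geq0$ and $0\leq i<\binom{2m}m$, are linearly independent over $\C$;
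\item $t,Q,Q',\ldots,Q^{(m^2-1)}$ are algebraically independent over $\C$;
\item $Q,Q',\ldots,Q^{(m^2)}$ are algebraically independent over $\C$.
\end{itemize}
A failure of one of these statements is a linear dependence among finitely many power series whose coefficients are polynomials over $\mathbb Q$ in the weights. Suppose that such a dependence occurred for algebraically independent weights. Then all maximal minors of the matrix of coefficients would vanish identically, and there would also be a dependence in case (ii). Hence the three statements hold in case (i). Together with Lemma \ref{trdeg}, they give the three equalities.
\qed

\pfof{Corollary \ref{avoid}}
In $\Pi_{m,2}$, give the three patterns weight 0 and the remaining falling pattern weight 1. Then $p=-2$ and $q=-1$. Since $m$ is odd,
\[
2R(\theta)=\theta^2+(4m+3)\theta+2m^2+6m+2 .
\]
The discriminant is $8m^2+1$, so $R$ has no integer root. Condition (a) holds, and Theorem \ref{lower} applies. Finally, if $m\equiv3\pmod{10}$, then $8m^2+1\equiv3\pmod5$, so this number is not a square.
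\qed

Next we look at the two smallest cases. For $m=b=1$, Theorem \ref{formula} gives $\psi'=-\varphi_0-p\varphi_1$. Integrating \eqref{ode} once, we obtain
\[
\psi''+(p-q)t\psi'+p\psi=0,\qquad \psi(0)=1,\quad\psi'(0)=-1 .
\]
For $p\neq q$, removing the factor $e^{(q-p)t^2/4}$ and rescaling $t$ turns this into the parabolic cylinder equation. This is the case $y=w=1$ of Theorem \ref{FLthm}.

For $m=2$ and $b=1$, the patterns are 1243 and 3421, with weights $1+p$ and $1+q$. For $s,s'\geq t$, let $T(s,s';t)$ be the total weight of the chains of at least two links from $s'$ to $s$ whose intermediate endpoints lie in $[0,t]$. By \eqref{kernel}, $T$ has degree at most one in each of $s$ and $s'$. Differentiating in $t$ places one intermediate endpoint at $t$, so
\[
\partial_tT(s,s';t)=\big(K_1(s,t)+T(s,t;t)\big)\big(K_0(t,s')+T(t,s';t)\big).
\]
Let $x,y,z,w$ stand for $1+T$, $\partial_sT$, $\partial_{s'}T$, $\partial_s\partial_{s'}T$ evaluated at $s=s'=t$, and let $a$ stand for $t$. Then $x=Q$, and we arrive at the grammar
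\begin{gather*}
a\to1,\qquad x\to x^2+y+z,\qquad y\to w+x(y+qa),\\
z\to w+x(z+pa),\qquad w\to(y+qa)(z+pa),
\end{gather*}
evaluated at $x=1$ and $a=y=z=w=0$. Suppose that $p+q\neq0$ and $4p/(p+q)\notin\mathbb Z$. By Theorem \ref{lower}, no grammar with four variables generates $Q$, the least order of a linear equation for $\psi$ is six, and $Q$ is not solvable in order two.

Finally, we show that the hypothesis on the weights in Theorem \ref{lower} cannot simply be dropped. Let $m\geq3$ be odd, and let $b=1$ and $p=q\neq0$, so that rising and falling peaks are not distinguished. Then $R=-mp$ is constant, and \eqref{ode} becomes $\varphi^{(m+1)}=-mp\,\varphi$. By Theorem \ref{formula}, $Q$ is a rational function of $t$ and of $m+1$ exponentials, whose exponents come in opposite pairs. Hence $\ord(Q)\leq(m+1)/2$. Distinguishing the two kinds of peaks by admissible weights raises this order to $m^2$.

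\end{document}
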